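\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\e}{\mathrm e}
\newcommand{\db}{\bar\partial}

\title{\bf The Continuum Limit of Fermionic Quantum Gravity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct the double scaling limit of the adjoint fermion one-matrix model at a multicritical point of every order $m\ge2$, and for an explicit family of potentials with Bessel function couplings. After removal of a Gaussian factor, the normalized Grassmann integral converges to a product of two entire KdV $\tau$-functions. On the multicritical, minimal string and Jackiw--Teitelboim backgrounds we prove that the limit is non-zero at every positive string coupling, and that its correlators there are the Borel sums of their genus expansions. These expansions differ from the usual ones by the sign $(-1)^{g-1}$. In particular we obtain a finite-dimensional matrix model for the local correlators of de Sitter JT gravity. Real potentials of indefinite parity also give a strictly positive limit made of two conjugate copies of $(2,2m-1)$ gravity with the usual signs. The absence of zeros follows from a conformally invariant vanishing theorem which assumes no reality condition.
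\end{abstract}

\tableofcontents

\section{Introduction and Summary}

Hermitian matrix models generate the genus expansion of two-dimensional quantum gravity \cite{fgz}. For pure gravity they do not sum it. The integral diverges at the critical point, the series is not Borel summable, and a rotation of contours gives a complex answer \cite{david}. The adjoint fermion one-matrix model \cite{mz},
\begin{equation}
Z_N=\int d\psi\,d\bar\psi~\e^{N\tr V(\bar\psi\psi)},\qquad V(\lambda)=\sum_{k\ge1}\frac{g_k}k\,\lambda^k,
\label{model}
\end{equation}
has no convergence problem, because $\psi$ and $\bar\psi$ are $N\times N$ Grassmann matrices. Ambj\o rn, Kristjansen and Makeenko \cite{akm} found a critical point at which its expansion is that of pure gravity with alternating signs, and suggested that this series is Borel summable. Paniak and Szabo \cite{ps} wrote (\ref{model}) as a Toeplitz determinant and derived the Painlev\'e~I equation from a scaling ansatz. They proposed that the double scaling limit defines a non-perturbative theory, which they named fermionic quantum gravity. For this one needs to know that the integrals have a limit, that the limit is the Borel sum, and that it has no singularity at any physical coupling. A scaling ansatz does not decide these questions.

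The same sign has since appeared in cosmology. The genus expansion of Jackiw--Teitelboim (JT) gravity is built from Weil--Petersson volumes \cite{sss}. Cotler and Jensen \cite{cj} showed that its de Sitter version has an imaginary effective string coupling, and hence an alternating expansion. They left open the problem of finding finite-dimensional matrix models with this double scaling limit.

In this paper we treat both problems. Put $R=\sqrt{1+\lambda^2}$, cut along $[-i,i]$, with $R\sim\lambda$ at infinity. Let $[\,\cdot\,]_+$ keep the positive powers of a Laurent expansion in $|\lambda|>1$. Define $\theta_{\rm JT}(z)=\frac1{2\pi}\int_0^zy\sinh(2\pi y)\,dy$, and consider two cases:
\begin{itemize}
\item[(a)] $\theta=z^{2m+1}$ with $m\ge2$, and $\mathcal E$ is the space of odd complex polynomials of degree at most $2m-1$;
\item[(b)] $\theta=\theta_{\rm JT}/\hbar$ with $\hbar>0$, and $\mathcal E$ is the space of odd complex polynomials of degree at most some fixed number.
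\end{itemize}
Define $\mu>0$ by $N=\mu\,\theta'(\mu)$. For $\eta,\tilde\eta\in\mathcal E$ choose the potential
\begin{equation}
NV=-2\,[\Theta]_+,\qquad
\Theta=\int_0^{\mu R}\frac{\theta'(z)\,dz}{1-z^2/\mu^2}
+\frac{1-i\lambda}2\,\eta(\mu R)+\frac{1+i\lambda}2\,\tilde\eta(\mu R).
\label{pot}
\end{equation}
It is odd when $\tilde\eta=\eta$, and it has real couplings when $\tilde\eta=\bar\eta$. For $m=2$ and $\eta=\tilde\eta=0$ it is $3\lambda+\frac23\lambda^3$, the known critical point $g_3/g_1^3=\frac2{27}$ \cite{mss}.

\begin{theorem}\label{T1}
In cases {\rm(a)} and {\rm(b)} there is an entire function $\tau$ on $\mathcal E$, with $\tau(0)=1$ and $\tau(\bar\eta)=\overline{\tau(\eta)}$, such that
\[
\lim_{N\to\infty}\e^{-\Pi_N(\eta,\tilde\eta)}\,\frac{Z_N(\eta,\tilde\eta)}{Z_N(0,0)}=\tau(\eta)\,\tau(\tilde\eta)
\]
locally uniformly. Here $\Pi_N$ is the quadratic polynomial defined by (\ref{Pi}). Wherever the continuum problem of section~\ref{S2} for $\theta+\eta$ is solvable, $\tau(\eta)\ne0$ and the derivatives of $\log\tau$ are the correlators of that problem.
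\end{theorem}

The main difficulty is to decide where the continuum problem is solvable. By a \emph{background of aperture} $\alpha\in(\frac\pi2,\frac{3\pi}2]$ we mean an odd entire function $\theta$, together with a holomorphic solution $z(w)$ of $\theta(z)=w$ on the sector $|\arg w|<\alpha$, such that $z(w)^2$ is injective and $z(w)\to0$ as $w\to0$. The sector lies on the Riemann surface of the logarithm.

\begin{theorem}\label{T2}
The continuum problem is solvable for every background of aperture at least $\frac{3\pi}4$.
\end{theorem}

This condition is unchanged when $\theta$ is multiplied by a positive number, so it does not distinguish weak from strong coupling. Call a background \emph{regular} if it has aperture at least $\frac{5\pi}4$, if $z(w)\sim(3w)^{1/3}$ at $0$, and if it has the form
\[
\theta_0(z)=\frac{z^3}3-\sum_{k\ge2}\frac{t_k\,z^{2k+1}}{(2k+1)!!}.
\]
Lemma~\ref{L6} shows that the multicritical backgrounds, the minimal string backgrounds and $\theta_{\rm JT}$ are regular. Let $F_g(t)$ be the genus $g$ Witten--Kontsevich free energy.

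\begin{theorem}\label{T3}
Let $\theta_0$ be regular. The continuum problem for $\theta_0/\hbar$ is solvable whenever $\re\hbar\ge0$ and $\hbar\ne0$. In this half-plane its correlator of $n\ge1$ insertions $-z^{2k_i+1}/\big(\hbar\,(2k_i+1)!!\big)$ has the asymptotic expansion
\begin{equation}
\sum_{g\ge0}\hbar^{2g-2}\,\frac{\partial^nF_g}{\partial t_{k_1}\cdots\partial t_{k_n}}(0,0,t_2,t_3,\dots).
\label{genus}
\end{equation}
For every $\hbar$ with $\re\hbar>0$, the Borel integral of this series along the positive axis converges and equals the correlator.
\end{theorem}

The two applications are as follows.

\begin{corollary}\label{C4}
In case {\rm(a)} let $\tau_m(\xi)=\tau(-\xi z)$ and $u=2\,\partial_\xi^2\log\tau_m$. Then $\tau_m$ has no zeros in the closed sector $|\arg\xi|\le\frac{m\pi}{2m+1}$, including $\xi=0$. The specific heat $u$ is a real solution of the $m$-th string equation without poles on $[0,\infty)$, and for every $\xi>0$ it is the Borel sum of its genus expansion. On the two boundary rays of the sector that expansion has the signs of the Hermitian model. At every point of the sector, $|\tau_m(\xi)|^2$ is a limit of normalized Grassmann integrals with real couplings.
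\end{corollary}

\begin{corollary}\label{C5}
Fix any real $S_0$, define $L>0$ by $N=\e^{S_0}L^2\sinh L/8\pi^3$, and take
\begin{equation}
g_{2k}=0,\qquad g_{2k+1}=\frac{2\,L^{k+1}I_k(L)}{(2k+1)!!\,\sinh L}.
\label{bessel}
\end{equation}
Let $\mathcal O_k$ be the trace of the polynomial $\e^{S_0}\big[(1-i\lambda)(LR/2\pi)^{2k+1}\big]_+/(2k+1)!!$ evaluated at $\lambda=\bar\psi\psi$. For $n\ge3$ the connected correlator $\langle\mathcal O_{k_1}\cdots\mathcal O_{k_n}\rangle$ converges, as $N\to\infty$, to the Borel sum of
\begin{equation}
\sum_{g\ge0}\e^{(2-2g)S_0}\int_{\overline{\mathcal M}_{g,n}}\e^{-2\pi^2\kappa_1}\prod_{i=1}^nc_1(\mathcal L_i)^{k_i}.
\label{WP}
\end{equation}
For $n=1,2$ the same holds after subtracting the corresponding derivative of $\Pi_N$.
\end{corollary}

Up to factors independent of $g$, the integrals in (\ref{WP}) are the coefficients of Mirzakhani's volume polynomials \cite{mirz} multiplied by $(-1)^{g-1}$. This is the de Sitter sign. Some limits of these results should be noted. The model always produces two decoupled copies of gravity. We treat local operators but not asymptotic boundaries. We do not prove universality beyond the potentials (\ref{pot}), which do not include the quadratic potential used in \cite{ps}.

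The closest earlier results are the following. Painlev\'e~I limits of Hermitian models on complex contours were established in \cite{fik,dk}. Buckingham and Miller \cite{bm} found the same transcendent at the corners of the rational Painlev\'e~II solutions, which is closely related to Theorem~\ref{T1} for $m=2$ and odd $V$. Bertola and Cafasso \cite{bc} obtained $\tau$-functions of the Painlev\'e~I hierarchy from the Kontsevich integral. For $m=2$, $u$ is the tritronqu\'ee solution. It is known to have no poles on the half-line \cite{jk}, and in a larger sector than ours \cite{cht}. For $m=3$ a pole-free sector, again larger than ours, was conjectured in \cite{gkk}. The real pole-free solutions of \cite{cv} belong to odd $m$ and have different Stokes data. Their existence rests on a positivity argument which is not available here. We know of no published all-coupling result for the present solutions with general $m$, or for de Sitter JT gravity.

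Our asymptotic analysis is the steepest descent method of Deift and Zhou \cite{dz} in the $\db$ form of McLaughlin and Miller \cite{mm}. The proof of Theorem~\ref{T2} adapts the inequality between energy and topological charge of Belavin and Polyakov \cite{bp}. A spectral curve of the shape used in case (b), with a sine in place of the hyperbolic sine, occurs in $\mathcal N=2$ JT supergravity \cite{tw}.

Section~\ref{S2} defines the continuum problem, and section~\ref{S3} proves Theorem~\ref{T2}. Section~\ref{S4} takes the double scaling limit. Section~\ref{S5} treats the genus expansion and derives the corollaries.

\section{The Continuum Problem}\label{S2}

In this section we will formulate the Riemann--Hilbert problem which governs one edge of the spectrum, and define its correlation functions. We write $\sigma_1,\sigma_3$ for the Pauli matrices and $c,C$ for positive constants.

\subsection{Definition}

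Let $\theta$ be a background of aperture $\alpha$. Put $\zeta=z^2$, and use $w=r\e^{i\phi}$ as a coordinate on the image of the sector in the $\zeta$-plane. The curve $\gamma_0=\{\phi=0\}$ runs from $0$ to infinity. We cut along it and choose the branch of $z$ with $\theta=w$ on the side $\phi>0$. Then $\theta=-w$ on the side $\phi<0$. Since $\zeta$ is a univalent function of $\log w$ on a strip, Koebe's distortion theorem gives
\begin{equation}
|\zeta|+|dw/d\zeta|\le C\,r^C\qquad(r\ge1)
\label{koebe}
\end{equation}
in every closed subsector.

A \emph{gauge} is a pair of smooth cutoffs $s,s_0$ with values in $[0,1]$, defined for large $r$, whose derivatives in $\log w$ are bounded. We require $s=1$ for $|\phi|\le\alpha_1$ and $s=0$ for $|\phi|\ge\alpha_2$, where $\frac\pi2<\alpha_1<\alpha_2<\alpha$. We require $s_0=\frac12$ near $\gamma_0$ and $s_0=0$ for $|\phi|\ge\frac\pi4$. Set
\begin{equation}
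G=\begin{pmatrix}1&s\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-s_0&1\end{pmatrix}\quad\text{for }\phi>0.
\label{G}
\end{equation}
For $\phi<0$ we conjugate this formula by $\sigma_1$, and off the sector we put $G=1$. For large $\zeta$ define
\[
B=G\,\e^{-\theta\sigma_3}\,\Phi_\infty^{-1},\qquad
\Phi_\infty=z^{-\sigma_3/2}\,\frac{1-i\sigma_1}{\sqrt2},\qquad A=B^{-1}\db B.
\]
Across the cut, the columns of both $G\e^{-\theta\sigma_3}$ and $\Phi_\infty$ change by $(\Phi_1,\Phi_2)\mapsto(\Phi_2,-\Phi_1)$. Hence $B$ is holomorphic there. The matrix $A$ is supported on the bands where $s$ or $s_0$ varies. On these bands $\Phi_\infty^{-1}A\Phi_\infty$ has a single entry, $\e^{2w}\db s$ or $-\e^{-2w}\db s_0$. By (\ref{koebe}), $A=O(\e^{-cr})$, and this decays faster than any power of $\zeta$.

The \emph{continuum problem} asks for an entire $2\times2$ matrix $\Psi(\zeta)$ such that
\[
X:=\Psi B\to1\qquad(\zeta\to\infty).
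\]
A \emph{null vector} is a non-zero entire row $(a,b)$ with $(a,b)B\to0$. A change of gauge multiplies $B$ by $1+O(\e^{-cr})$ and affects neither notion. If $\eta$ is an odd polynomial with $\eta=o(w)$ in closed subsectors, we define the problem for $\theta+\eta$ with the same $G$. This applies in cases (a) and (b).

\subsection{Fredholm Alternative}\label{S22}

Since $SL_2(\mathbb C)$ is simply connected, $B$ extends to a smooth invertible matrix on the whole plane. Holomorphy of $\Psi$ means $\db X=XA$. The problem is therefore equivalent to
\begin{equation}
X(\zeta)=1+\frac1\pi\int\frac{(XA)(\zeta')}{\zeta-\zeta'}\,d^2\zeta'.
\label{fred}
\end{equation}
The integral operator is compact on the continuous functions on the Riemann sphere. Its norm is at most $C\sup(1+|\zeta|)^3|A|$. So the problem has a unique solution unless there is a null vector, and a null vector satisfies $(a,b)B=O(1/\zeta)$. A solution has $\det\Psi=1$, and by Liouville's theorem it excludes null vectors. It has the gauge independent expansion
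\begin{equation}
X\sim\hat X=1+\sum_{n\ge1}X_n\zeta^{-n},\qquad X_n=\frac1\pi\int\zeta^{n-1}XA\,d^2\zeta.
\label{Xn}
\end{equation}

When $\eta$ or a factor $1/\hbar$ varies slightly, we keep the gauge fixed and join the new $B$ to the old extension with a cutoff. Solvability is thus an open condition, and the $X_n$ are holomorphic in these parameters. The parameters at which solvability fails are locally the zeros of one holomorphic function.

We will twice use a particular extension of $B$. Suppose that $\Psi_0$ is holomorphic and invertible in a disc, and that $J=\Psi_0B$ is close to $1$ on an annulus near its boundary. Let $\chi$ rise from $0$ to $1$ across the annulus, and redefine
\begin{equation}
B=\Psi_0^{-1}\big(1+\chi\,(J-1)\big)
\label{glue}
\end{equation}
in the disc. On the annulus $A=O(|J-1|+|\db J|)$. Inside it $A=0$ and $\Psi=X\Psi_0$.

\subsection{Correlation Functions}

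Put $\hat\Phi=\hat X\Phi_\infty$. For an odd polynomial $\eta$ define
\begin{equation}
\omega(\eta)=\text{the coefficient of $\zeta^{-1}$ in }\ \eta(z)\,\tr\big(\sigma_3\hat\Phi^{-1}\partial_\zeta\hat\Phi\big).
\label{omega}
\end{equation}
Under a variation $\delta\theta=\eta$ the matrix $\delta\Psi\,\Psi^{-1}$ is entire and of polynomial growth. It follows that
\begin{equation}
\delta\hat X=-\big(\eta\,\hat\Phi\sigma_3\hat\Phi^{-1}\big)_-\,\hat X,
\label{flow}
\end{equation}
where $(\,\cdot\,)_-$ keeps the negative powers of $\zeta$. These are the KdV flows in dressing form. The \emph{correlators} $\omega(\eta_1,\dots,\eta_n)$ are obtained by differentiating (\ref{omega}) repeatedly with the rule (\ref{flow}). They are universal polynomials in the entries of the $X_n$, so they are defined for every solvable problem. For the flow $\theta\to\theta+xz$, comparison of the first terms at infinity shows that the first row $f$ of $\Psi$ obeys
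\begin{equation}
\partial_x^2f=(\zeta-u)f,\qquad u=2\,\omega(z,z).
\label{schr}
\end{equation}

In cases (a) and (b) we need an integral formula for (\ref{omega}). Let $\gamma_\pm$ be curves from the origin which follow the two $s$-bands. Let $\Phi=\Psi G\e^{-\theta\sigma_3}$ be formed with $s_0=0$, and with $s$ replaced by a step across $\gamma_\pm$. Write $a,b$ for the columns of $\Psi$, and $\{f\}=\det(f,df)$. Outside $\gamma_\pm$,
\[
\tfrac12\tr(\sigma_3\Phi^{-1}d\Phi)=\det(da,b)-d\theta.
\]
Between $\gamma_0$ and $\gamma_+$ one subtracts $\{a\}$ from this, and between $\gamma_0$ and $\gamma_-$ one subtracts $\{b\}$. The values on the two sides of $\gamma_0$ therefore add up to $-\{a+b\}$. Collapsing a circle onto the parts of the curves inside it gives
\begin{equation}
\frac1{2\pi i}\oint\eta\,\tr(\sigma_3\Phi^{-1}d\Phi)
=\frac1{\pi i}\left(\int_{\gamma_0}\eta\,\{a+b\}-\int_{\gamma_+}\eta\,\{a\}+\int_{\gamma_-}\eta\,\{b\}\right),
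\label{wr}
\end{equation}
where $\eta$ is taken on the side $\phi>0$ of $\gamma_0$. In cases (a) and (b) the bands have widths bounded below in $\zeta$. Cauchy's estimate then allows us to differentiate $\Phi\sim\hat\Phi$. As the circle grows, the left-hand side of (\ref{wr}) tends to $\omega(\eta)$.

\subsection{Regular Backgrounds}

\begin{lemma}\label{L6}
{\rm(i)} Let $\theta_0'=z^2Y(z^2)$, where $Y(0)=1$ and $Y$ is a locally uniform limit of polynomials with only negative zeros. Then $\theta_0$ is regular, of aperture $\frac{3\pi}2$.

{\rm(ii)} For $m\ge2$ the multicritical background
\begin{equation}
\theta_{(m)}=\frac12\int_0^\zeta(1+y)^{m-1}(\zeta-y)^{1/2}\,dy
\label{multi}
\end{equation}
is regular.
\end{lemma}

Part (i) covers the minimal strings, for which $2\pi z\,Y=\sinh\big((2m-1)\operatorname{arsinh}\frac{2\pi z}{2m-1}\big)$, and their limit $\theta_{\rm JT}$.

\begin{proof}
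First let $\theta_0=z^3/3+\cdots$ be a real odd polynomial with $\theta_0'>0$ on $(0,\infty)$, and let $\alpha\le\frac{3\pi}2$. Suppose that no critical point in the open first quadrant has its critical value in the sector $0<\arg w<\alpha$. Lift each ray of this sector, starting from $z\sim(3w)^{1/3}$. The lift cannot reach infinity at finite $w$. It cannot reach a critical point in the quadrant, nor the half-line $[0,\infty)$. It could meet the imaginary axis only if $\arg w=\frac\pi2$. In that case it would cut off a bounded domain with $\re\theta_0=0$ on its boundary, which is impossible. So $z(w)$ exists on this sector, is injective there, and has values in the quadrant. Reflection in the real axis gives aperture $\alpha$.

This proves (i) for polynomial $Y$, since all critical points are then imaginary. In general, the inverse functions of the approximating polynomials have values in the right half-plane and converge for small $w$. The theorems of Vitali and Hurwitz finish the proof of (i).

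For (ii), integration by parts gives $(1+\zeta)\,\partial_\zeta\theta_{(m)}=(m+\frac12)\theta_{(m)}+\frac z2$. The value at a critical point is therefore $-z/(2m+1)$. Expanding the integrand in powers of $1+\zeta$ gives
\[
\partial_\zeta\theta_{(m)}=\text{const}\cdot z\sum_{j=0}^{m-1}\frac{\Gamma(j+\frac12)}{j!}\,(1+\zeta)^{m-1-j}.
\]
The coefficients are positive and decrease with $j$. By the Enestr\"om--Kakeya theorem the non-zero critical points have $|1+\zeta|\le1$, and so $\re\zeta<0$. Those in the first quadrant have $\arg z>\frac\pi4$. Their critical values have arguments between $\frac{5\pi}4$ and $\frac{3\pi}2$.
\end{proof}

\section{Absence of Poles}\label{S3}

We will now prove Theorem~\ref{T2}. The decay of a null vector forces it to carry a negative topological charge. That charge costs a definite amount of antiholomorphic energy. The energy available is conformally invariant, so it can be computed in the coordinate $w$, where it does not depend on $\theta$. It turns out to be too small.

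\subsection{A Unitary Gauge}

Suppose that $(a,b)$ is a null vector. Fix $\alpha_1$ slightly smaller than $\frac{3\pi}4$, and put
\[
q=\e^{-2r},\qquad p=\sqrt{1-q^2},\qquad k_0=\frac q{1+p},\qquad k_1=\exp\big(2r\e^{i\alpha_1}\big).
\]
For $0\le\phi\le\alpha_1$ let $k=(1-\phi/\alpha_1)\,k_0+(\phi/\alpha_1)\,k_1$, and extend it by $k(\bar w)=\overline{k(w)}$. Define the row vector
\[
\Phi=\begin{cases}
\big(a\,\e^{-w},\ (a+b)\,\e^w-k\,a\,\e^{-w}\big),&0<\phi<\alpha_1,\\[2pt]
\big((a+b)\,\e^w-k\,b\,\e^{-w},\ b\,\e^{-w}\big),&-\alpha_1<\phi<0,\\[2pt]
\big(a\,\e^{-\theta},\ b\,\e^{\theta}\big)&\text{elsewhere.}
\end{cases}
\]
It is continuous across $\phi=\pm\alpha_1$, where $k=\e^{2w}$. Its two values on $\gamma_0$ are
\[
\Phi^+=\big(a\,\e^{-r},\,(b+pa)\,\e^r\big),\qquad \Phi^-=\big((a+pb)\,\e^r,\,b\,\e^{-r}\big),
\]
and these satisfy
\begin{equation}
\Phi^-=\Phi^+\begin{pmatrix}q&-p\\p&q\end{pmatrix}.
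\label{rot}
\end{equation}
This matrix is a rotation, whose angle increases from $0$ to $\frac\pi2$ along $\gamma_0$. In particular $|\Phi|$ is continuous on the plane.

The vector $\Phi$ is $(a,b)B\Phi_\infty$ times a bounded matrix. Hence
\begin{equation}
|\Phi|=O\big(|\zeta|^{-3/4}\big),\qquad |\db\Phi|\le|\db k|\,|\Phi|,
\label{decay}
\end{equation}
where $\db k$ is understood to vanish outside $|\phi|<\alpha_1$.

\subsection{The Energy Inequality}

Consider the real one-form $\beta=\im\,\langle d\Phi,\Phi\rangle/|\Phi|^2$, where the Hermitian product is linear in its first argument. Let $\perp$ denote the component orthogonal to $\Phi$. Direct differentiation gives
\[
d\beta=2\,\frac{|(\partial\Phi)^\perp|^2-|(\db\Phi)^\perp|^2}{|\Phi|^2}\,d^2\zeta\ \ge\ -2\,|\db k|^2\,d^2\zeta.
\]
By (\ref{rot}), the jump of $\beta$ along $\gamma_0$ is bounded in modulus by the differential of the rotation angle. The integral of $\beta$ over a small circle about the origin tends to zero if $(a,b)\ne0$ there, because $k=1+O(\sqrt r)$ and $|\zeta|\,|\nabla k|=O(\sqrt r)$. Stokes' theorem now gives, for almost every $\rho$,
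\begin{equation}
\oint_{|\zeta|=\rho}\beta\ \ge\ -\frac\pi2-4I,\qquad I=\int_{0<\phi<\alpha_1}|\db k|^2\,d^2\zeta.
\label{lower}
\end{equation}
Common zeros of $a$ and $b$ in the disc cause no trouble. Dividing them out leaves the argument unchanged and only lowers the left-hand side, by $2\pi$ for each zero.

Let $M(\rho)$ be the mean of $\log|\Phi|$ on the circle $|\zeta|=\rho$. It is locally absolutely continuous. On the circle,
\[
\beta=\rho\,\partial_\rho\log|\Phi|\ d\arg\zeta+2\im\left(\frac{\langle\db\Phi,\Phi\rangle}{|\Phi|^2}\,d\bar\zeta\right).
\]
By (\ref{koebe}) the last term decays faster than any power of $\rho$. So $\oint\beta=2\pi\rho M'(\rho)+o(1)$. By (\ref{decay}), $M(\rho)\le-\frac34\log\rho+C$. Integrating (\ref{lower}) against $d\rho/\rho$, we find $-\frac{3\pi}2\ge-\frac\pi2-4I$. A null vector therefore requires
\begin{equation}
I\ge\frac\pi4.
\label{need}
\end{equation}

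\subsection{Evaluation of the Energy}

The integral $I$ is conformally invariant. In the coordinates $(\log r,\phi)$ we have $|\db k|^2\le\frac12\big(|r\partial_rk|^2+|\partial_\phi k|^2\big)$. Writing $\|\cdot\|$ for the norm in $L^2(dr/r)$, we obtain
\begin{equation}
I\le\frac{\alpha_1}4\Big(\|rk_0'\|^2+\|rk_1'\|^2\Big)+\frac1{2\alpha_1}\,\|k_1-k_0\|^2.
\label{Ibound}
\end{equation}
The right-hand side is continuous in $\alpha_1$, so it suffices to evaluate it at $\alpha_1=\frac{3\pi}4$.

Substitute $2r=\log\cosh v$. Then $p=\tanh v$, $k_0=\e^{-v}$ and $q-k_0=p\,k_0$. Since $\frac12p^2\le\log\cosh v\le vp$ and $p\le v$,
\begin{align*}
\|rk_0'\|^2&=\int_0^\infty\e^{-2v}\,\frac{\log\cosh v}p\,dv\le\int_0^\infty v\,\e^{-2v}\,dv=\frac14,\\
\|q-k_0\|^2&=\int_0^\infty\e^{-2v}\,\frac{p^3}{\log\cosh v}\,dv\le\int_0^\infty2v\,\e^{-2v}\,dv=\frac12.
\end{align*}
Also $\|rk_1'\|^2=1/(4\cos^2\alpha_1)=\frac12$, and Frullani's integral gives $\|k_1-q\|^2=\log\frac{1+\sqrt2}2<\frac15$. Therefore $\|k_1-k_0\|^2<(2^{-1/2}+5^{-1/2})^2<\frac43$. The right-hand side of (\ref{Ibound}) is less than
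\[
\frac{9\pi}{64}+\frac8{9\pi}<0.73<\frac\pi4.
\]
This contradicts (\ref{need}) and proves Theorem~\ref{T2}.\qed

\section{Double Scaling Limit}\label{S4}

We turn to Theorem~\ref{T1}. At finite $N$ the Grassmann integral leads to a problem of the same form as in section~\ref{S2}, with two edges at $\lambda=\pm i$. We will show that these edges decouple.

\subsection{Determinant Representation}

Write $\e^{NV}=\sum_nh_n\lambda^n$. We use the identity of \cite[section 2.3]{ps},
\[
Z_N=c_N\det_{1\le j,l\le N}\big[h_{N+j-l}\big]=c_N\int_{U(N)}dU\,{\det}^{-N}U~\e^{N\tr V(U)},
\]
where $c_N\ne0$ does not depend on $V$. Only couplings with $k<2N$ enter, so an entire potential may be truncated to a polynomial.

Consider pairs of polynomials $(P,Q)$ of degree at most $N$ with $P-Q\,\e^{NV}=O(\lambda^{2N})$. The determinant vanishes exactly when there is a non-zero pair with both degrees less than $N$. Otherwise the pairs form a two-dimensional space. Let the rows of the matrix $\mathcal Y(\lambda)$ be a basis of it. Then $\det\mathcal Y$ is a non-zero multiple of $\lambda^{2N}$, and
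\begin{equation}
\big\langle\tr(\lambda-U)^{-1}\big\rangle=(\mathcal Y^{-1}\mathcal Y')_{22}\qquad(|\lambda|>1).
\label{CD}
\end{equation}
To see this, fix a large $\lambda_0$. By Heine's formula, $\langle\det(\lambda-U)/\det(\lambda_0-U)\rangle$ is the unique polynomial $Q$ of degree at most $N$ such that $Q(\lambda_0)=1$ and $Q\,\e^{NV}/(\lambda_0-\lambda)$ has no Taylor terms of degrees $N,\dots,2N-1$. The second row of $\mathcal Y(\lambda_0)^{-1}\mathcal Y(\lambda)$ has $P(\lambda_0)=0$ and $Q(\lambda_0)=1$, so its $Q$ has these properties. Differentiating at $\lambda=\lambda_0$ gives (\ref{CD}).

The condition $N=\mu\theta'(\mu)$ makes $\Theta-N\operatorname{artanh}R$ equal to $R$ times an entire function of $\lambda$. Thus
\[
\e^\Theta=\left(\frac{i(1+R)}\lambda\right)^N\e^{R\cdot(\text{entire})}.
\]
This is single-valued off $[-i,i]$, and its two values on the cut are reciprocal. It has a pole of order $N$ at the origin on the right side of the cut. The function $\Theta+NV/2$ is holomorphic at infinity. Define
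\[
\Psi_N=(a,b)=\lambda^{-N}\,\mathcal Y\,\sigma_3\,\e^{-NV\sigma_3/2},
\]
with the basis chosen so that $\det\Psi_N=1$. Then $a$ and $b$ are $O(\lambda^{-N})$ at the origin, while $a+b=O(\lambda^N)$. The matrix $\Phi=\Psi_N\e^{-\Theta\sigma_3}$ is holomorphic and invertible at infinity.

Insert (\ref{CD}) in $\delta\log Z_N=N\langle\tr\delta V\rangle$, and use $N\delta V=-2\delta\Theta+O(1)$ and $\Phi^{-1}\Phi'=O(\lambda^{-2})$. On a large circle this gives
\begin{align}
\delta\log Z_N&=\delta\Pi_N+\frac1{2\pi i}\oint\delta\Theta\,\tr(\sigma_3\Phi^{-1}d\Phi),\label{dlog}\\
\delta\Pi_N&=-\frac N{2\pi i}\oint\delta V\,d\Theta,\qquad\Pi_N(0,0)=0.\label{Pi}
\end{align}
The one-form (\ref{Pi}) is affine in $(\eta,\tilde\eta)$. Its exterior derivative is a multiple of $\oint\delta_1\Theta\,d(\delta_2\Theta)$, which vanishes because the integrand is a polynomial. So (\ref{Pi}) defines a quadratic polynomial.

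\subsection{Choice of Contours}

Use $z=\mu R$ as a coordinate on the right half of the $\lambda$-plane. It ranges over the right half-plane slit along $[0,\mu]$.

\begin{lemma}\label{L7}
For large $N$ there are cutoffs $s,s_0$ on $\{\re z>0,\ |z|\ge C\}$ with the following properties. They are symmetric under conjugation, have bounded gradients, and are supported in $|z|\le C\mu$. We have $s_0=\frac12$ within a fixed distance of $[C,\mu]$, and $s=1$ on the support of $s_0$. For $|z|\le c\mu$ they agree with a fixed gauge for $\theta$. The cutoff $s$ varies only on a band of width at least $c$, and
\begin{equation}
\re\Theta\le C-|z|\ \text{ on this band},\qquad \re\Theta\ge|z|-C\ \text{ on the support of }s_0,
\label{bands}
\end{equation}
uniformly for bounded $\eta,\tilde\eta$.
\end{lemma}

\begin{proof}
Let $\Theta_0$ be the integral in (\ref{pot}). We work in the upper quadrant and then reflect.

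In case (a), $\Theta_0=N\int_0^Ry^{2m}(1-y^2)^{-1}dy$. Its real part is positive near $(0,1]$. On the ray $\arg R=\varepsilon=\pi/4m$ its radial derivative has real part of the sign of
\[
\cos(2m+1)\varepsilon-|R|^2\cos(2m-1)\varepsilon<0.
\]
On a large arc $0\le\arg R\le\varepsilon$ we have $\Theta_0\sim-NR^{2m-1}/(2m-1)$, which has negative real part. Let the band follow the ray and then the arc. Take $s,s_0$ to be fixed functions of $R$ which depend only on $\arg R$ near $0$. On both sets in (\ref{bands}), $\re\Theta_0$ has the required sign and modulus at least $c|z|^{2m+1}$. This dominates $\eta$ and $\tilde\eta$.

In case (b) put $y=2\pi z$ and $L=2\pi\mu$. Then $d\Theta_0/dy$ is a fixed positive multiple of $y\sinh y/(1-y^2/L^2)$. Fix a large $K$. For $K\le\re y\le L-K$ and $0\le\im y\le\pi$, this derivative has argument $\im y+O(1/K)$ and modulus at least $c\,\e^{\re y}$. In this range it follows that
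\[
\re\Theta_0\ge c\,\e^{\re y}-C\ \text{ near }\im y=0,\qquad
\re\Theta_0\le C-c\,\e^{\re y}\ \text{ near }\im y=\tfrac{3\pi}4.
\]
For bounded $x=y-L$ we have, uniformly,
\[
\frac1N\re\Theta_0+\frac12H(x)\to0,\qquad H(x)=\re\int_{-\infty}^x\frac{\e^{x'}}{x'}\,dx'.
\]
The function $H$ is negative near $[-K,0]$. It increases from zero along the line $\im x=\frac\pi2$, so it is positive there. Its vertical derivative is $-\im(\e^x/x)$. Hence it increases further on going up from $-K+\frac{i\pi}2$ to $-K+\frac{3i\pi}4$, and on going down from $K+\frac{i\pi}2$ to $K$. We complete the band with a fixed neighbourhood of the resulting path from $-K+\frac{3i\pi}4$ to $K$. Since $N\ge c\,\e^L$, all these bounds dominate any polynomial in $z$.
\end{proof}

\subsection{Decoupling of the Edges}

Define $G$ on the right half of the $\lambda$-plane by (\ref{G}), and on the left half by $G(-\lambda)=\sigma_1G(\lambda)\sigma_1$. Away from the edges put
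\[
B_N=G\,\e^{-\Theta\sigma_3}\,\Phi_{\rm out}^{-1},\qquad
\Phi_{\rm out}=\left(\frac{\lambda-i}{\lambda+i}\right)^{-\sigma_3/4}\frac{1-i\sigma_1}{\sqrt2}.
\]
Extend $B_N$ invertibly over the edges, and let $A_N=B_N^{-1}\db B_N$, which vanishes near $0$ and $\infty$. By the behaviour of $\e^\Theta$ at these two points, the rows which solve $\db X=XA_N$ and are continuous on the sphere correspond exactly to the pairs $(P,Q)$. Those vanishing at infinity correspond to pairs of degree less than $N$.

Let $\mathcal U\subset\mathcal E$ be the set of $\eta$ for which the problem for $\theta+\eta$ is solvable. In both cases $\theta$ has aperture $\frac{3\pi}2$, so $0\in\mathcal U$ by Theorem~\ref{T2}. By section~\ref{S22}, $\mathcal U$ is the complement of a proper analytic set, and it is connected. Let $\eta,\tilde\eta$ range over a compact subset of $\mathcal U$.

Near $\lambda=i$ use $\zeta=\mu^2R^2$ as coordinate on the disc $|z|\le c\mu$, which has fixed size in $\lambda$. There $\Theta\to\theta+\eta$ locally uniformly in $z$. Let $B^{\rm loc}=G\e^{-\Theta\sigma_3}\Phi_\infty^{-1}$, joined at bounded $\zeta$ to the extension chosen for $\theta+\eta$. Let $A^{\rm loc}$ be $(B^{\rm loc})^{-1}\db B^{\rm loc}$ in the disc and zero outside it. By (\ref{bands}),
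\[
\sup\,(1+|\zeta|)^3\,|A^{\rm loc}-A|\to0.
\]
So (\ref{fred}) with $A^{\rm loc}$ has a solution $X^{\rm loc}\to X$, and $X^{\rm loc}=1+O(1/\zeta)$ uniformly in $N$. The matrix $\Psi^{\rm loc}=X^{\rm loc}(B^{\rm loc})^{-1}$ is holomorphic and invertible in the disc. It converges locally uniformly in $\zeta$ to $\Psi$.

Let $E=\Phi_{\rm out}\Phi_\infty^{-1}=\big(\mu(\lambda+i)\big)^{\sigma_3/2}$, which is holomorphic in the disc. Apply (\ref{glue}) in the variable $\lambda$, with $\Psi_0=E\Psi^{\rm loc}$. On the annulus,
\[
J=EX^{\rm loc}E^{-1}=1+O(1/\mu),\qquad\db J=O(\e^{-c\mu}).
\]
The edge $-i$ is treated in the same way. Indeed $\lambda\to-\lambda$, combined with conjugation by $\sigma_1$, preserves $B_N$ up to the sign $(-1)^N$ and exchanges $\eta$ with $\tilde\eta$. Outside the two discs (\ref{bands}) gives $A_N=O(\e^{-c\mu})$.

Thus $A_N=O(1/\mu)$, with bounded support. The equation (\ref{fred}) in the $\lambda$-plane has a unique solution $X^{(N)}=1+O(1/\mu)$. It follows that $Z_N\ne0$ for large $N$, and we may take $\Psi_N=X^{(N)}B_N^{-1}$. In a smaller disc about $i$,
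\begin{equation}
\Psi_N=D\,\Psi^{\rm loc},\qquad D=X^{(N)}E,\qquad\det D\to1,\qquad D^{-1}\partial_\zeta D=O(\mu^{-2}).
\label{D}
\end{equation}
The last bound holds because conjugation by $E$ costs a factor $O(\mu)$, while $\partial_\lambda X^{(N)}=O(1/\mu)$ and $d\lambda/d\zeta=O(\mu^{-2})$.

Now apply (\ref{wr}) to the integral in (\ref{dlog}), with the three curves running from $i$ to $-i$. On the band around $\gamma_+$ the column $a\,\e^{-\Theta}$ is holomorphic, and $\{a\}=\e^{2\Theta}\{a\,\e^{-\Theta}\}$. The analogous statements hold for $b$ on $\gamma_-$ and for $a+b$ on $\gamma_0$. Outside the smaller discs these normalized columns are bounded on bands of width at least $c/\mu$ in $\lambda$. By Cauchy's estimate and (\ref{bands}), this part of the integral is $O(\e^{-c\mu})$.

Inside the disc about $i$ we use (\ref{D}) and the identity
\[
\{Df\}=\det D\,\big(\{f\}+\det(f,D^{-1}dD\,f)\big).
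\]
The normalized columns of $\Psi^{\rm loc}$ are $O(1+|\zeta|^{1/4})$. So the integrands are dominated by $C(1+|z|)^C\e^{-2|z|}\,|d\zeta|$. They converge to those of the continuum problem, and $\delta\Theta\to\delta\eta$. The same applies at $-i$. We conclude that
\[
\delta\big(\log Z_N-\Pi_N\big)\to\omega_{\theta+\eta}(\delta\eta)+\omega_{\theta+\tilde\eta}(\delta\tilde\eta)
\]
locally uniformly on $\mathcal U\times\mathcal U$.

Integration along paths from $(0,0)$ shows that the functions in Theorem~\ref{T1} converge on $\mathcal U\times\mathcal U$ to a nowhere vanishing product $\tau(\eta)\tau(\tilde\eta)$. These functions are entire. Every point of the exceptional analytic set is the centre of a complex disc whose boundary avoids that set, and the same holds for nearby parallel discs. The maximum principle therefore extends the convergence to all of $\mathcal E\times\mathcal E$. Finally, complex conjugation of the couplings acts by $(\eta,\tilde\eta)\mapsto(\bar{\tilde\eta},\bar\eta)$, which gives $\tau(\bar\eta)=\overline{\tau(\eta)}$. This proves Theorem~\ref{T1}.\qed

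\section{Topological Expansion}\label{S5}

In this final section we will prove Theorem~\ref{T3} and then specialize it. If $\theta_0$ is regular, then $\theta_0/\hbar$, with inverse function $z(\hbar w)$, has aperture at least $\frac{5\pi}4-|\arg\hbar|$. So Theorem~\ref{T2} gives solvability on the closed half-plane $\re\hbar\ge0$, $\hbar\ne0$. The $X_n$ are holomorphic in $\hbar$ near every point of it.

\subsection{Borel Summability}

For $\theta=z^3/3$ the solution $\Psi_{\rm Ai}$ is given by Airy functions. The first entries of $a$, $b$ and $a+b$ are multiples of ${\rm Ai}(\e^{-2\pi i/3}y)$, ${\rm Ai}(\e^{2\pi i/3}y)$ and ${\rm Ai}(y)$, where $y=2^{-2/3}\zeta$. The second row is proportional to the derivative of the first. Fix a gauge which depends only on $\phi$ and has $\alpha_2<\frac{3\pi}4$. By the classical error bounds \cite{olver}, the matrix $S=\Phi_\infty^{-1}\Psi_{\rm Ai}\,G\,\e^{-\theta\sigma_3}$ has an expansion $1+\sum_{j\ge1}S_j\theta^{-j}$ whose remainder after $n$ terms is at most $C^{n+1}n!\,|\theta|^{-n}$. We call an expansion with such remainders Gevrey.

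For a regular background, $\zeta_0=(3\theta_0)^{2/3}$ is a conformal coordinate on a small disc about the origin. Use the same gauge for $\theta_0/\hbar$, and apply (\ref{glue}) with
\[
\Psi_0=\big(\hbar^{-2/3}\zeta_0/\zeta\big)^{\sigma_3/4}\,\Psi_{\rm Ai}\big(\hbar^{-2/3}\zeta_0\big).
\]
On the annulus $\db J=O(\e^{-c/|\hbar|})$, and
\begin{equation}
J\sim\Phi_\infty\Big(1+\sum_{j\ge1}S_j\,\hbar^j\,\theta_0^{-j}\Big)\Phi_\infty^{-1}
\label{J}
\end{equation}
is a Gevrey expansion in $\hbar$, uniformly for $\re\hbar\ge0$. Outside the disc, (\ref{koebe}) gives $(1+|\zeta|)^nA=O(\e^{-c/|\hbar|})$ for every $n$. Hence $A$ has a Gevrey expansion without constant term in each of these weighted norms. Gevrey expansions are preserved by products and by inversion near the identity. By (\ref{fred}) and (\ref{Xn}), every polynomial $f$ in the entries of the $X_n$ satisfies
\begin{equation}
\Big|f(\hbar)-\sum_{j<n}f_j\hbar^j\Big|\le C^{n+1}\,n!\,|\hbar|^n
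\label{gev}
\end{equation}
for small $\hbar$ in the closed half-plane.

The Nevanlinna--Sokal theorem \cite{sokal} concerns a function which is holomorphic and obeys (\ref{gev}) in a disc $\re\hbar^{-1}>\varepsilon$. It states that $\sum f_jy^j/j!$ converges near $0$ and continues along the positive axis, and that its Laplace integral converges to $f$ in that disc. By Theorem~\ref{T2}, our $f$ is holomorphic on the closure of every such disc, apart from $\hbar=0$. So (\ref{gev}) holds in each disc after enlarging $C$. The Borel integral therefore represents $f$ for all $\re\hbar>0$.

\subsection{Identification of the Coefficients}

We use the following form of Kontsevich's theorem \cite{kont,ks,bdy}. Let $\hat\Phi_{\rm Ai}$ be the formal expansion for $\theta=z^3/3$, and put $\theta_t=z^3/3-\sum_{k\ge0}t_kz^{2k+1}/(2k+1)!!$. There is a unique formal series $\hat X=1+O(1/\zeta)$ in the $t_k$ such that
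\begin{equation}
\hat X\,\Phi_\infty\,\e^{(\theta_t-z^3/3)\sigma_3}\in GL_2\big(\mathbb C[\zeta][[t]]\big)\,\hat\Phi_{\rm Ai}.
\label{KS}
\end{equation}
It obeys (\ref{flow}), and (\ref{omega}) evaluated on it gives the first derivatives of $\sum_gF_g(t)$.

Just outside the annulus, $X=HJ$ with $H=\Psi\Psi_0^{-1}$ holomorphic in the disc. Order by order in $\hbar$, this is a factorization of the series (\ref{J}). It determines the expansion of $X$ recursively, by separating the negative and non-negative powers of $\zeta$. The bracket in (\ref{J}) is a power series in the quantities $\hbar z^{-3}$ and $t_kz^{2k-2}$. We may therefore set $\hbar=1$ and read the same factorization as a formal series in $t_2,t_3,\dots$. Then $H$ and $\zeta_0/\zeta$ have coefficients polynomial in $\zeta$, and
\[
\hat X\Phi_\infty=H\,(\zeta_0/\zeta)^{\sigma_3/4}\,\hat\Phi_{\rm Ai}(\zeta_0).
\]
By Taylor's formula and the Airy equation, $\hat\Phi_{\rm Ai}(\zeta_0)\,\e^{(\zeta_0^{3/2}-\zeta^{3/2})\sigma_3/3}$ lies in the right-hand side of (\ref{KS}). Since $\zeta_0^{3/2}/3=\theta_0$, our $\hat X$ satisfies (\ref{KS}) with $t_0=t_1=0$.

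The coupling is restored by the rescaling $z\to\hbar^{1/3}z$. It gives $t_k$ the weight $\hbar^{2(k-1)/3}$, and $F_g$ then has weight $\hbar^{2g-2}$. This yields (\ref{genus}) and proves Theorem~\ref{T3}.\qed

\subsection{Multicritical Points}

We prove Corollary~\ref{C4}. At $\xi=0$, Theorem~\ref{T2} applies directly. Otherwise let $\kappa=\Gamma(m+\frac32)/\Gamma(m)\Gamma(\frac32)$, and define $v$ and $\hbar$, with principal branches, by
\[
\xi=\frac\kappa m\,v^m,\qquad\frac1\hbar=2\kappa\,v^{m+1/2}.
\]
The sector of the corollary becomes the half-plane $\re\hbar\ge0$. At large $\zeta$,
\begin{equation}
z^{2m+1}-\xi z=\kappa\int_v^\zeta y^{m-1}(\zeta-y)^{1/2}\,dy+O(1/z).
\label{shift}
\end{equation}
In the variable $(\zeta-v)/v$ the integral term is $\theta_{(m)}/\hbar$. Its curve $\gamma_0$ tends to infinity in the direction of the positive $\zeta$-axis, so the two sides of (\ref{shift}) have a common gauge at infinity. Passing from one side to the other, and from $z$ to $\sqrt{\zeta-v}$, multiplies $B$ by a matrix which tends to a constant lower unitriangular one. This changes neither solvability nor the first row of $\Psi$. Theorems~\ref{T1} and~\ref{T3} and Lemma~\ref{L6} now show that $\tau_m\ne0$ in the sector.

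The variations $\delta\theta=z$ and $\delta\theta=\sqrt{\zeta-v}$ also differ by $O(1/z)$. Comparing (\ref{schr}) for the two problems gives
\begin{equation}
u(\xi)=v\,\big(1+2\,\omega_{\theta_{(m)}/\hbar}(z,z)\big)\sim v\Big(1+2\sum_{g\ge1}\hbar^{2g}\,\partial_{t_0}^2F_g\Big).
\label{uexp}
\end{equation}
By Theorem~\ref{T3}, $u$ is the Borel sum of this series for every $\xi>0$. The matrices $\partial_\zeta\Psi\,\Psi^{-1}$ and $\partial_\xi\Psi\,\Psi^{-1}$ are polynomial in $\zeta$, and their compatibility condition is the $m$-th string equation \cite{moore}. For $m=2$ it is $u^2+\frac13u''=\frac8{15}\xi$, a rescaling of the equation proposed in \cite{ps}.

The Hermitian multicritical background is (\ref{multi}) with $1-y$ in place of $1+y$. This changes $t_k$ to $(-1)^{k-1}t_k$ and $F_g$ to $(-1)^{g-1}F_g$. The same signs result from $\hbar^2<0$, which holds on the boundary rays. Finally, taking $\eta=-\xi z$ and $\tilde\eta=\bar\eta$ in Theorem~\ref{T1} gives real couplings and the limit $|\tau_m(\xi)|^2$.\qed

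On a boundary ray, the specific heat of this real theory is the sum of two complex conjugate solutions of the string equation. There is thus no conflict with the obstruction of \cite{david} to a single real solution.

\subsection{Jackiw--Teitelboim Gravity}

We prove Corollary~\ref{C5}. Take case (b) with $\hbar=\e^{-S_0}$ and $L=2\pi\mu$. The condition $N=\mu\theta'(\mu)$ is the stated relation between $N$ and $L$. At $\eta=\tilde\eta=0$, equation (\ref{pot}) reads $\lambda V'(\lambda)=2\,[\sinh LR]_+/\sinh L$. The coefficient of $\lambda^{2k+1}$ in $\sinh LR$ is
\[
\sum_{n\ge k}\frac{L^{2n+1}}{(2n+1)!}\binom{n+\frac12}{n-k}=\frac{L^{k+1}I_k(L)}{(2k+1)!!},
\]
which gives (\ref{bessel}). The operator $\mathcal O_k$ is the variation of $N\tr V$ under $\delta\eta=-z^{2k+1}/\big(\hbar\,(2k+1)!!\big)$. The convergence in Theorem~\ref{T1} may be differentiated, and third derivatives of $\Pi_N$ vanish.

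The background $\theta_{\rm JT}$ has $t_k=-(2\pi^2)^{k-1}/(k-1)!$ for $k\ge2$. By \cite{mzog}, evaluating the derivatives of $F_g$ at $t_k=-(-x)^{k-1}/(k-1)!$ for $k\ge2$ and $t_0=t_1=0$ inserts the class $\e^{x\kappa_1}$. With $x=-2\pi^2$, (\ref{genus}) becomes (\ref{WP}), and Theorem~\ref{T3} completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem{fgz} P. Di Francesco, P. Ginsparg and J. Zinn-Justin, Phys. Rep. 254 (1995) 1.
\bibitem{david} F. David, Mod. Phys. Lett. A5 (1990) 1019; Nucl. Phys. B348 (1991) 507.
\bibitem{mz} Yu. Makeenko and K. Zarembo, Nucl. Phys. B422 (1994) 237.
\bibitem{akm} J. Ambj\o rn, C.F. Kristjansen and Yu. Makeenko, \emph{Generalized Penner models to all genera}, hep-th/9403024.
\bibitem{ps} L.D. Paniak and R.J. Szabo, \emph{Fermionic quantum gravity}, hep-th/0005128.
\bibitem{sss} P. Saad, S.H. Shenker and D. Stanford, \emph{JT gravity as a matrix integral}, arXiv:1903.11115.
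\bibitem{cj} J. Cotler and K. Jensen, \emph{Non-perturbative de Sitter Jackiw--Teitelboim gravity}, arXiv:2401.01925.
\bibitem{mss} N. Marshall, G.W. Semenoff and R.J. Szabo, \emph{Critical behaviour of a fermionic random matrix model at large-$N$}, hep-th/9410214.
\bibitem{mirz} M. Mirzakhani, J. Amer. Math. Soc. 20 (2007) 1.
\bibitem{fik} A.S. Fokas, A.R. Its and A.V. Kitaev, Commun. Math. Phys. 147 (1992) 395.
\bibitem{dk} M. Duits and A.B.J. Kuijlaars, Nonlinearity 19 (2006) 2211.
\bibitem{bm} R.J. Buckingham and P.D. Miller, Nonlinearity 28 (2015) 1539.
\bibitem{bc} M. Bertola and M. Cafasso, Commun. Math. Phys. 352 (2017) 585.
\bibitem{jk} N. Joshi and A.V. Kitaev, Stud. Appl. Math. 107 (2001) 253.
\bibitem{cht} O. Costin, M. Huang and S. Tanveer, \emph{Proof of the Dubrovin conjecture and analysis of the tritronqu\'ee solutions of $P_I$}, arXiv:1209.1009.
\bibitem{gkk} T. Grava, A. Kapaev and C. Klein, \emph{On the tritronqu\'ee solutions of $P_I^2$}, arXiv:1306.6161.
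\bibitem{cv} T. Claeys and M. Vanlessen, Nonlinearity 20 (2007) 1163; T. Claeys, arXiv:1107.0214.
\bibitem{dz} P. Deift and X. Zhou, Ann. of Math. 137 (1993) 295.
\bibitem{mm} K.T.-R. McLaughlin and P.D. Miller, Int. Math. Res. Pap. (2006) 48673.
\bibitem{bp} A.A. Belavin and A.M. Polyakov, JETP Lett. 22 (1975) 245.
\bibitem{tw} G.J. Turiaci and E. Witten, \emph{$\mathcal N=2$ JT supergravity and matrix models}, arXiv:2305.19438.
\bibitem{olver} F.W.J. Olver, \emph{Asymptotics and Special Functions} (Academic Press, 1974), chapters 7 and 11.
\bibitem{sokal} A.D. Sokal, J. Math. Phys. 21 (1980) 261.
\bibitem{kont} M. Kontsevich, Commun. Math. Phys. 147 (1992) 1.
\bibitem{ks} V. Kac and A. Schwarz, Phys. Lett. B257 (1991) 329.
\bibitem{bdy} M. Bertola, B. Dubrovin and D. Yang, Physica D327 (2016) 30.
\bibitem{moore} G. Moore, Commun. Math. Phys. 133 (1990) 261.
\bibitem{mzog} Yu.I. Manin and P. Zograf, Ann. Inst. Fourier 50 (2000) 519.
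\end{thebibliography}

\end{document}
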